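\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MM}{\operatorname{MM}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Cone Recovery below Clarkson's Bound\\ through Batched Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding the extreme rays of a data cone is a basic step in geometric methods for
nonnegative matrix factorization (NMF) \cite{agkm,xray}. Nguyen and
Pimentel-Alarc\'on \cite{npa} proposed Cone Collapse for this task, with a
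guarantee of exact recovery after finitely many iterations. For $m$ points in
high dimension $n$ with $c$ extreme rays, the best quantitative guarantee comes
from Clarkson's 1994 algorithm \cite{clarkson94}. It costs on the order of $mcn$
operations even when each of its linear programs is solved in linear time. We
give a randomized algorithm that recovers the extreme rays exactly in
$\Ot(mc\,n^{1/2+o(1)}\log(2/\kappa))$ arithmetic operations whenever
$c\ge n^{3.4}$. Here $\kappa$ is a lower bound on the distance from each
normalized ray to the convex hull of the others. The algorithm reduces recovery
to logarithmically many batches of projections onto a polytope, and solves a
whole batch with $\Ot(\sqrt n\log(2/\kappa))$ rectangular matrix products. It
does not need to know $c$, and it allows degenerate data and near duplicates. We
also show that, under the Strong Exponential Time Hypothesis, the factor $mc$
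cannot be improved polynomially in any superconstant dimension.
\end{abstract}

\section{Introduction}

A nonnegative matrix $\mathbf X^\top=[x_1,\dots,x_m]\in\mathbb R^{n\times m}_+$
generates a polyhedral cone. One column from each extreme ray gives a smallest
set of columns from which all others can be built with nonnegative coefficients.
This set is the basis in separable NMF \cite{agkm}, and it is the first stage of
the clustering method of Nguyen and Pimentel-Alarc\'on \cite{npa}. Their main
theorem states that Cone Collapse halts and returns exactly the $c$ extreme rays.
It bounds neither the number of iterations nor their cost.

The benchmark for a quantitative version is Clarkson's algorithm
\cite{clarkson94}. It tests each point against the rays found so far by a linear
program (LP), and scans the data for a new ray when a test fails. Both parts cost
on the order of $mcn$ in the worst case: there are $m$ tests that read $cn$
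numbers, and $c$ scans that read $mn$ numbers. Modern solvers handle a tall dense
LP in nearly linear time \cite{bllsssw}, so a faster solver for one LP at a time
cannot lower this bound.

\paragraph{Our approach.}
We share work between points. Fast rectangular matrix multiplication evaluates
many linear functions on many points at almost constant cost per value, instead
of cost $n$. Two obstacles stand in the way. Clarkson's algorithm discovers rays
one after another, and a typical LP method for many constraints scans them about
$n$ times, which cancels the saving. We remove the first obstacle by lifting the
data to a shallow paraboloid, so that projections of a random sample reveal many
rays at once. For the second we follow a path of inscribed ellipsoids for
$\Ot(\sqrt n)$ steps per bit of accuracy. Each step evaluates only
polylogarithmically many linear functions on the full set of constraints.

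\paragraph{Contributions.}
\begin{itemize}
\item We prove \textbf{exact recovery in $\Ot(mc\,n^{1/2+o(1)}\log(2/\kappa))$
operations} for $c\ge n^{3.4}$ (Theorem~\ref{thm:main}). A smaller polynomial
saving holds from $c\ge n^3$ on. To our knowledge this is the first polynomial
improvement of the $mcn$ bound for such cones in high dimension with only
logarithmic dependence on the conditioning.
\item We give a \textbf{batched projection solver} (Lemma~\ref{lem:batch}). For
large batches its cost per query is polynomially smaller than the size of the
polytope's description.
\item We prove a \textbf{conditional lower bound} of $m^{2-o(1)}$ in every
constructible superconstant dimension (Proposition~\ref{prop:hard}).
\end{itemize}

\paragraph{Organization.}
Earlier bounds and the ideas we borrow are discussed in
Section~\ref{sec:related}. The algorithms are in Section~\ref{sec:method} and
their analysis is in Section~\ref{sec:theory}. Section~\ref{sec:compare} compares
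running times and proves the lower bound. Section~\ref{sec:conclusion} lists
limitations and open questions.

\section{Related work}\label{sec:related}

\paragraph{Extreme rays in NMF.}
Arora et al.\ \cite{agkm} test every point against all others by linear
programming. XRAY \cite{xray} and SNPA \cite{snpa} add one ray per round and
project all the data in each round. The successive projection algorithm
\cite{gv,bg} is much cheaper, but it needs linearly independent rays, so it does
not apply when $c>n$. The cost of AVTA \cite{avta} and of other first-order
methods grows polynomially in $1/\kappa$. Our parameter $\kappa$ is the robust
simplicial constant of \cite{agkm}. It is within a factor two of the robust
conical constant \cite{gillis13}.

\paragraph{Output-sensitive algorithms.}
Clarkson's scheme was also found by Ottmann, Schuierer and Soundaralakshmi
\cite{oss}. For fixed $n$, Chan \cite{chan} obtained
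$m+(mc)^{1-1/\lceil n/2\rceil}$ up to logarithmic factors. The saving
$(mc)^{O(1/n)}$ is only a constant once $n\ge\log m$, which is the range that
concerns us.

\paragraph{Tall linear programs.}
An LP with $c$ constraints and $n$ variables can be solved with $O(cn^2)$
operations plus calls on small subproblems \cite{clarkson95}, or to high accuracy
with $\Ot(cn+n^{2.5})$ operations per bit \cite{bllsssw}. The iteration count
$\Ot(\sqrt n)$ is due to Lee and Sidford \cite{ls}. Our potential is a
variational form of their Lewis weight barrier, written with the determinant
program for Lewis weights \cite{cp}. We keep the ellipsoid as a variable, which
gives a short direct analysis that tolerates sampled gradients. Interior point
methods with restricted access to the constraints have been developed for
streaming \cite{lszzz} and, with row sampling, for quantum computers \cite{ag}.
Estimating sampling weights by random projection comes from \cite{ss}.

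\paragraph{Other ingredients.}
The paraboloid lift is classical for Delaunay triangulations, and \cite{gv}
selects vertices with a strongly convex function. Our count of sampling rounds is
an Occam's razor argument \cite{occam}. The lower bound combines a theorem of
Saha, Xu and Ye \cite{sxy} with the squaring of inner products used by Williams
\cite{williams}.

\section{Method}\label{sec:method}

As in \cite{npa}, the columns $x_i$ are nonzero and $c\ge2$. Put
$p_i=x_i/\|x_i\|_1$. The extreme rays are generated by the vertices
$u_1,\dots,u_c$ of $\conv\{p_i\}$. Let $\dist$ denote $\ell_1$ distance. The
algorithm receives a tolerance $\kappa\in(0,1]$ with
\[
\kappa\le\min_j\ \dist\big(u_j,\conv\{u_l:l\ne j\}\big),
\qquad\text{and we write } L=\log(2/\kappa).
\]
The minimum is positive for every data set. It depends only on the extreme rays,
so other points may lie on faces or arbitrarily close to a ray.

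We count arithmetic operations on real numbers, including comparisons, square
roots and random draws. Let $\MM(a,b,c)$ be the cost of multiplying an
$a\times b$ by a $b\times c$ matrix. We use the bounds
\begin{equation}\label{eq:mm}
\MM(k,k,k)=O(k^{\omega})\ \text{ with }\omega=2.38,\qquad
\MM(N,\lfloor N^{0.3}\rfloor,N)=N^{2+o(1)},
\end{equation}
from \cite{cw} and \cite{legall}. The notation $\Ot$ hides powers of
$\log(mnL)$.

\subsection{Batched cone recovery}

Let $a_1,\dots,a_N$ and $x$ be points of $\mathbb R^d$. A
\emph{$\delta$-projection} of $x$ onto $\conv\{a_i\}$ is a probability vector
$\lambda$ together with a vector $v\in[-1,1]^d$ such that
\begin{equation}\label{eq:proj}
\Big\|x-\sum_i\lambda_ia_i\Big\|_1\ \le\ \ip vx-\max_i\ip v{a_i}+\delta .
\end{equation}
We call the left side the \emph{residual}. Since
$\ip vx-\max_i\ip v{a_i}\le\dist(x,\conv\{a_i\})$, the residual exceeds this
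distance by at most $\delta$.

\paragraph{Intuition.}
Among all ways to write a point as an average of data points, those of largest
variance use only vertices. We find such a representation approximately by
projecting from above onto the lifted data. The vertices needed for a random
sample of about $c$ points also cover half of the remaining data. After
logarithmically many rounds we hold a point near every vertex, and one separating
function for each turns it into the exact vertex.

Set
\[
\epsilon=\frac{\kappa}{16},\qquad \zeta=\frac{\kappa}{32mn},\qquad
\delta=\frac{\epsilon^2\zeta^2}{2mn}.
\]
For each coordinate, sort its values over all $p_i$ and cut the list into blocks
at every gap larger than $\zeta$. Two data points are in the same \emph{cell} if
they share a block in every coordinate. Points at distance at most $\zeta$ share
a cell. A cell has diameter at most $mn\zeta<\kappa$, so different vertices lie
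in different cells.

\begin{algorithm}[h]
\caption{Batched cone recovery}\label{alg:main}
\begin{algorithmic}[1]
\Require Data $\mathbf X^\top\in\mathbb R_+^{n\times m}$, tolerance $\kappa$.
\State Compute the $p_i$ and their cells. Set $W\gets\emptyset$,
$\mathcal R\gets\{1,\dots,m\}$, $s\gets1$.
\While{$\mathcal R\ne\emptyset$}
\State Draw $s$ independent uniform indices from $\mathcal R$.
\State For each drawn $i$, project $(p_i,2\epsilon)$ onto
$\conv\{(p_j,\epsilon\|p_j\|_2^2):j\le m\}$. \Comment{\emph{Lift}}
\For{each $p_j$ with weight at least $\epsilon/m$ in one of these projections}
\State Add $p_j$ to $W$ unless $W$ already has a point in its cell.
\EndFor
\State For each $i\in\mathcal R$, project $p_i$ onto $\conv W$.
\Comment{\emph{Test}}
\State Remove from $\mathcal R$ every $i$ with residual at most $\kappa/2$.
\State If fewer than half of the indices were removed, set $s\gets2s$.
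\EndWhile
\State For each $w\in W$, project $w$ onto $\conv(W\setminus\{w\})$, obtaining
$v_w$. \Comment{\emph{Expose}}
\State \Return for each $w\in W$, a maximizer of $\ip{v_w}{\cdot}$ in the cell of
$w$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Discussion:}
\begin{itemize}
\item Every projection is a $\delta$-projection. Each \emph{Lift}, \emph{Test}
and \emph{Expose} step is one batch for the solver below.
\item The working set $W$ never has more than $c$ points, so no pruning is needed.
\end{itemize}

\subsection{Batched projection using inscribed ellipsoids}

Assume that $x$ and all $a_i$ have $\ell_1$ norm at most $2$. Put $k=d+1$,
$z=(v,\theta)\in\mathbb R^k$ and $b=(-x,1)$. We minimize $\ip bz$ over the
polytope $P$ defined by
\[
\theta-\ip v{a_i}\ge0\quad(i\le N),\qquad 1\pm v_j\ge0\quad(j\le d),\qquad
1000-\theta\ge0 .
\]
We call these the data, box and top constraints, and write each of them as
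$s_i(z)=\ip{g_i}z+s_i(0)\ge0$. There are $K=N+2d+1$ constraints, and $P$ has
Euclidean diameter at most $D=1002+2\sqrt d$. Let $q$ be the least power of two
with $2^q\ge160000\,qK$, so that $16\le q=O(\log K)$. Set
\[
R=\frac1{100q},\qquad \Delta_0=\frac{R^2}{200},\qquad
\eta=\frac{R}{1000\sqrt k}.
\]

A \emph{state} is a pair $(z,B)$ with $z$ in the interior of $P$ and $B$ an
invertible $k\times k$ matrix. It represents the ellipsoid
$\{z+Bh:\|h\|_2\le1\}$. For an objective $f\in\mathbb R^k$ define
\[
r_i=\frac{B^\top g_i}{s_i(z)},\qquad \rho_i=\|r_i\|_2,\qquad
\Phi_f(z,B)=\ip fz-\log|\det B|+\frac1q\sum_i\rho_i^q .
\]
A \emph{direction} is a pair $(h,E)$ with $E$ symmetric. Its squared norm is
$\|h\|_2^2+\|E\|_F^2$, and its \emph{path} is
$\tau\mapsto(z+\tau Bh,\,Be^{\tau E})$. The derivative of $\Phi_f$ along this
path at $\tau=0$ is the inner product of $(h,E)$ with
\begin{equation}\label{eq:grad}
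G=\Big(B^\top f-\sum_i\rho_i^qr_i,\ \ S-I\Big),\qquad
S=\sum_i\rho_i^{q-2}r_ir_i^\top .
\end{equation}

We estimate $G$ as follows. Compute $\widetilde\rho_i\in(1\pm1/q)\rho_i$ for all
$i$. From the constraints with $\widetilde\rho_i\ge1/4$, draw $J$ independent
samples with probabilities $\pi_i\propto\widetilde\rho_i^{\,q}$. Let $\nu_i$ be
the number of times $i$ is drawn divided by $J\pi_i$, with $\nu_i=0$ if it is not
drawn. Multiplying the $i$th term of both sums in \eqref{eq:grad} by $\nu_i$
gives the \emph{sampled gradient} $\widehat G=(\widehat\gamma,\widehat S-I)$.

\begin{algorithm}[h]
\caption{Projection of one query (all queries of a batch advance together)}
\label{alg:proj}
\begin{algorithmic}[1]
\State Set $z\gets(0,999)$ and
$B\gets\operatorname{diag}(2^{-1/q},\dots,2^{-1/q},1)$.
\State List the objectives $-(1-\eta)^je_k$, $j=0,1,\dots$, until the norm is at
most $R/(2000D)$.
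\State Append the objectives $tb$ with $t=(1+\eta)^jR/(6000D)$, $j=0,1,\dots$,
until $t\ge2k/\delta$.
\For{each objective $f$ in the list, $4200q$ times in a row}
\State Sample $\widehat G$, set $(h,E)\gets-\widehat G/(14q)$, and update
$(z,B)\gets(z+Bh,\,B(I+E))$.
\EndFor
\State Sample $\widehat G$ once more and set
$y_i\gets\nu_i\rho_i^{q-2}\big(\rho_i^2+\ip{r_i}{\widehat S^{-1}\widehat\gamma}\big)/(t\,s_i(z))$.
\State \Return $v$, and the weights $y_i$ of the data constraints normalized to
sum to one.
\end{algorithmic}
\end{algorithm}

\section{Theoretical justification}\label{sec:theory}

The \emph{excess} of a state is $\Delta=\Phi_f(z,B)-\inf\Phi_f$. A state is
\emph{balanced} if $\frac12I\preceq S\preceq\frac32I$. The theorem rests on six
lemmas.

\begin{lemma}[curvature along paths]\label{lem:curv}
Let $\varphi(\tau)$ be the value of $\Phi_f$ along the path of a unit direction.
Then $\varphi$ is convex on its domain. If the starting state is balanced, then
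$\varphi$ is defined on $[0,R]$ and $1/100\le\varphi''\le12q$ there. If $S=I$ at
the start, all states with $\tau\in[0,R]$ are balanced.
\end{lemma}

\begin{lemma}[excess and gradient]\label{lem:excess}
The potential $\Phi_f$ has a minimizer $(z_*,B_*)$. It satisfies
$\|B_*^\top f\|_2\le\sqrt k$ and $\|B_*\|_2\le D$. Moreover:
\begin{itemize}
\item[(a)] If $\|G\|\le R/100$, then $\Delta\le50\|G\|^2$.
\item[(b)] If $\Delta\le\Delta_0$, then the state is balanced,
$\|B_*^{-1}(z-z_*)\|_2\le R$, $\Delta\le50\|G\|^2$ and $\|G\|\le0.07$.
\end{itemize}
\end{lemma}

\begin{lemma}[following the path]\label{lem:follow}
\leavevmode
\begin{itemize}
\item[(a)] Start with $\Delta\le\Delta_0$ and perform $4200q$ updates, each with
$\|\widehat G-G\|\le R/400$. Then $\Delta\le\Delta_0$ throughout and
$\Delta\le\Delta_0/8$ at the end.
\item[(b)] Suppose a state has excess at most $\Delta_0/8$ for $f$. If
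$f'=(1\pm\eta)f$ or $\|f'-f\|_2\le R/(1000D)$, then its excess for $f'$ is at
most $\Delta_0$.
\end{itemize}
\end{lemma}

In the next two lemmas $\beta\in(0,1/2)$ is a failure probability, $M$ is the
number of queries, $\delta\in(0,1)$ is arbitrary, and $\Ot$ hides powers of
$\log(KM\log(2/\delta)/\beta)$.

\begin{lemma}[sampled gradient]\label{lem:sample}
If $\Delta\le\Delta_0$, then $J=\Ot(k^2)$ samples give
$\|\widehat G-G\|\le R/400$ with probability at least $1-\beta$. The computation
needs the inner products of all $g_i$ with $\Ot(1)$ vectors, and
$\Ot(K+k^{\omega+1})$ further operations.
\end{lemma}

\begin{lemma}[batched projection]\label{lem:batch}
Take $N$ points and $M$ queries in $\mathbb R^d$, all of $\ell_1$ norm at most
$2$. Each query may exclude one of the points, provided some point remains. With
probability at least $1-\beta$, Algorithm~\ref{alg:proj} returns
$\delta$-projections of all queries. It takes $\Ot(\sqrt d\log(2/\delta))$
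iterations, and one iteration for the whole batch costs
$\Ot(\MM(N,d,M)+Md^{\omega+1})$.
\end{lemma}

\begin{lemma}[lifted projections select near-vertices]\label{lem:lift}
Let $(\lambda,v)$ be a $\delta$-projection computed for $p_i$ in the \emph{Lift}
step, and let $Q=\{p_j:\lambda_j\ge\epsilon/m\}$. Then every point of $Q$ is
within distance $\zeta$ of a vertex, and $\dist(p_i,\conv Q)\le\kappa/4$.
\end{lemma}

All six are proved in the Appendix. Lemmas~\ref{lem:curv}--\ref{lem:follow} show
that gradient steps with a small additive error keep the ellipsoid near its
optimal position while the objective changes. Lemma~\ref{lem:sample} reaches that
accuracy with few linear functions, so Lemma~\ref{lem:batch} can advance all
queries by matrix products. Lemma~\ref{lem:lift} connects projections to extreme
rays. It remains to count rounds and to make the output exact.

\begin{theorem}\label{thm:main}
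With probability at least $1-1/m$, Algorithm~\ref{alg:main} returns exactly
$u_1,\dots,u_c$ in some order. Its output is therefore a minimal generating set
of $\cone(\mathbf X^\top)$. It uses $\Ot(\sqrt n\,L)$ batch iterations and
\[
\Ot\Big(\sqrt n\,L\,\big(\MM(m,n,c)+m\,n^{\omega+1}\big)\Big)
\]
operations. In particular, the number of operations is
\[
\Ot\big(mc\,n^{1/2+o(1)}L\big)\ \text{ if }c\ge n^{3.4},
\qquad\text{and}\qquad
\Ot\big(mc\,n^{0.88}L\big)\ \text{ if }c\ge n^{3}.
\]
\end{theorem}

\begin{proof}
We show that (i) the loop ends after few rounds, (ii) it finds a point near every
vertex, (iii) the output is exact, and (iv) the cost is as stated. Run each batch
with failure probability $\beta=m^{-C}$ for a large constant $C$, and assume for
now that all projections are correct.

By Lemma~\ref{lem:lift}, each point of $W$ is within $\zeta$ of a vertex and so
lies in the cell of that vertex. We say that it \emph{represents} the vertex. The
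set $W$ has at most one point per cell, so $|W|\le c$ at all times.

\medskip\noindent\textbf{The loop ends after few rounds.}
For nonempty $\mathcal J\subseteq\{1,\dots,c\}$ let
\[
\mathcal N_{\mathcal J}=\big\{i:\ \dist(p_i,\conv\{u_j:j\in\mathcal J\})\le\kappa/4+\zeta\big\}.
\]
In a given round, let $\mathcal J$ index the vertices represented after the
additions to $W$. Every point selected in the round is within $\zeta$ of one of
them. By Lemma~\ref{lem:lift}, the whole sample lies in
$\mathcal N_{\mathcal J}$. Every $i\in\mathcal N_{\mathcal J}\cap\mathcal R$ has
residual at most $\kappa/4+2\zeta+\delta\le\kappa/2$ in the \emph{Test} step and
is removed.

A fixed set containing less than half of $\mathcal R$ contains the sample with
probability at most $2^{-s}$. There are fewer than $2^c$ sets
$\mathcal N_{\mathcal J}$. Hence, once $s\ge s_0=c+\lceil\log_2(1/\beta)\rceil$,
a round removes at least half of $\mathcal R$ except with probability $\beta$. If
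no such exception occurs, then $s\le2s_0=\Ot(c)$ throughout. Each round doubles
$s$ or halves $\mathcal R$, so there are $O(\log m)$ rounds. A union bound over
these rounds and their batches gives total failure probability
$O(\beta\log m)\le1/m$.

\medskip\noindent\textbf{Every vertex is represented.}
Each $u_j$ is a data point, and its index was removed at some time. Since $W$
only grows, $\dist(u_j,\conv W)\le\kappa/2$ at the end. If $u_j$ were not
represented, every point of $\conv W$ would be within $\zeta$ of
$\conv\{u_l:l\ne j\}$. This would give $\kappa\le\kappa/2+\zeta$, which is false.
Thus $W=\{w_1,\dots,w_c\}$ with $\|w_j-u_j\|_1\le\zeta$.

\medskip\noindent\textbf{The output is exact.}
The distance from $w_j$ to $\conv(W\setminus\{w_j\})$ is at least
$\kappa-2\zeta$. By \eqref{eq:proj}, the vector $v=v_{w_j}$ satisfies
$\ip v{w_j-w_l}\ge\kappa-2\zeta-\delta$ for all $l\ne j$. Therefore
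\[
\ip v{u_j-u_l}\ge\kappa-4\zeta-\delta>0\qquad(l\ne j),
\]
and $u_j$ is the unique maximizer of $\ip v\cdot$ on $\conv\{p_i\}$. It lies in
the cell of $w_j$, so the algorithm returns it.

\medskip\noindent\textbf{Counting operations.}
There are $O(\log m)$ batches, each in dimension at most $n+1$, and
$\log(2/\delta)=O(L+\log(mn))$. In each batch, one of the two numbers $N,M$ is
$\Ot(c)$ and the other is at most $m$. Lemma~\ref{lem:batch} gives the general
bound. Building the cells and scanning them at the end costs $\Ot(mn)$.

If $c\ge n^{3.4}$, cut both long sides of the matrix product into blocks of
length $\lceil n^{3.4}\rceil$. By \eqref{eq:mm}, $\MM(m,n,c)\le mc\,n^{o(1)}$.
Also $n^{\omega+1}\le c$, which gives the first special case. If $c\ge n^3$,
square blocks give $\MM(m,n,c)=O(mc\,n^{0.38})$, and
$n^{\omega+1}\le c\,n^{0.38}$. This gives the second.
\end{proof}

\section{Comparison and lower bound}\label{sec:compare}

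\paragraph{Baselines.}
Table~\ref{tab:compare} compares operation counts for $c\ge n^{3.4}$. For integer
data with $\ell$-bit entries no tolerance has to be supplied. Each distance in
the definition of $\kappa$ is the positive optimum of an LP in $n+1$ variables
with coefficients of $O(\ell+\log n)$ bits, so Cramer's rule permits
$L=O(n(\ell+\log n))$. The saving over the best baseline is $n^{1/2-o(1)}$, up to
logarithmic factors, whenever $L=\Ot(n)$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & Tolerance $\kappa$ given & $O(\log m)$-bit integer data\\
\midrule
Cone Collapse \cite{npa} & no stated bound & no stated bound\\
Clarkson \cite{clarkson94} with the solver of \cite{clarkson95}
 & $mc\,n^2$ and small LPs & $mc\,n^2$ and small LPs\\
Clarkson \cite{clarkson94} with the solver of \cite{bllsssw}
 & $mc\,n\,L$ & $mc\,n^2$\\
Theorem~\ref{thm:main} & $mc\,n^{1/2+o(1)}L$ & $mc\,n^{3/2+o(1)}$\\
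\bottomrule
\end{tabular}
\caption{Arithmetic operations for exact recovery, up to logarithmic factors.}
\label{tab:compare}
\end{table}

\paragraph{The factor $mc$.}
Hopcroft's problem asks whether two sets of $N$ vectors in $\mathbb Z^d$ contain
an orthogonal pair, one vector from each set. Under the Strong Exponential Time
Hypothesis (SETH), it requires time $N^{2-o(1)}$ in every efficiently
constructible dimension $d=d(N)\to\infty$ \cite[Theorem 1.2]{sxy}.

\begin{proposition}\label{prop:hard}
For $d\ge3$, Hopcroft's problem with $\ell$-bit entries reduces, in time
$N\cdot\operatorname{poly}(d,\ell,\log N)$, to finding the extreme rays of
$m=O(d^2N)$ nonnegative vectors in dimension $n=d(d+1)/2+1$ with
$O(\ell+\log d)$-bit entries. Hence, under SETH, exact recovery requires time
$m^{2-o(1)}$ even when $n$ grows arbitrarily slowly at a constructible rate.
\end{proposition}

\begin{proof}
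Let the sets be $\mathcal A$ and $\mathcal B$, with entries bounded by $H$ in
absolute value. We may assume that all vectors are nonzero and, after normalizing
and sorting, that no two vectors of $\mathcal B$ are parallel. Our generators are
pairs $(Y,y)$ of a positive semidefinite matrix and a height $y\ge0$. The
injective linear map that lists $y$ and the numbers
$(e_i+e_j)^\top Y(e_i+e_j)$, $i\le j$, sends them into $\mathbb R^n_+$.

For $a\in\mathcal A$ take $(aa^\top,1)$. For $b\in\mathcal B$ choose $l$ with
$b_l\ne0$. The vectors $f_i=b_le_i-b_ie_l$, $i\ne l$, form a basis of $b^\perp$.
Take the auxiliary generators $(ff^\top,0)$ for $f=f_i$ and $f=f_i\pm f_j$,
$i<j$, and the test generator
\[
T_b=\Big(\sum_if_if_i^\top,\ \sigma\Big),\qquad \sigma=\frac1{dH^2}.
\]
We claim that $T_b$ is extreme exactly when no $a\in\mathcal A$ is orthogonal to
$b$.

Suppose no such $a$ exists. The function $b^\top Yb$ is nonnegative on all
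generators and vanishes on $T_b$. Among the generators on which it vanishes, only
$T_b$ has positive height. Any nonnegative representation of $T_b$ thus gives
$T_b$ coefficient one, and all other coefficients are zero. So $T_b$ is extreme.

Now suppose $\ip ab=0$. Then $a=\sum_i\alpha_if_i$ with
$|\alpha_i|=|a_i/b_l|\le H$. The matrix $I-\sigma\alpha\alpha^\top$ is nonzero
and diagonally dominant with nonnegative diagonal. It is therefore a nonnegative
combination of the matrices $e_ie_i^\top$ and $(e_i\pm e_j)(e_i\pm e_j)^\top$.
Hence $T_b-\sigma(aa^\top,1)$ is a nonzero nonnegative combination of auxiliary
generators. It has height zero, so it is not a multiple of $T_b$, and $T_b$ is
not extreme.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The exact recovery guaranteed in \cite{npa} can be achieved with
$\Ot(\sqrt n\,L)$ batch iterations. For cones with $c\ge n^{3.4}$ this lowers the
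factor $n$ in Clarkson's bound to $n^{1/2+o(1)}$. Under SETH no general bound
$(mc)^{1-\Omega(1)}\operatorname{poly}(n,\ell)$ is possible for $\ell$-bit data.

The result has limitations. It is an asymptotic bound on arithmetic operations
and relies on fast matrix multiplication, and we report no experiments. It needs
a valid tolerance $\kappa$, and we claim a saving only for $c\ge n^3$. We do not
know whether the remaining factor $\sqrt n$ is necessary, or whether sharing work
also helps when $c$ is proportional to $n$.

\appendix

\section{Proof for Lemma \ref{lem:curv}}

Along the path, $r_i(\tau)=e^{\tau E}r_i/(1+\tau\ip{r_i}h)$, where $r_i=r_i(0)$.
Let $\widehat r_i$ be the unit vector along $r_i(\tau)$, and define the following
functions of $\tau$:
\[
\alpha_i=\widehat r_i^{\,\top}E\widehat r_i,\qquad
\xi_i=\|E\widehat r_i\|_2\ge|\alpha_i|,\qquad
\mu_i=\frac{\ip{r_i}h}{1+\tau\ip{r_i}h}.
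\]
Differentiation gives $(\log\rho_i)'=\alpha_i-\mu_i$ and
$(\log\rho_i)''=2(\xi_i^2-\alpha_i^2)+\mu_i^2$. The first two terms of $\Phi_f$
are affine in $\tau$. Hence
\[
\varphi''=\sum_i\rho_i^q\Big[q(\alpha_i-\mu_i)^2+2(\xi_i^2-\alpha_i^2)+\mu_i^2\Big]\ge0 .
\]
The bracket is at most $3q(\xi_i^2+\mu_i^2)$. It is at least
$(\xi_i^2+\mu_i^2)/3$, because $\alpha_i^2\le2(\alpha_i-\mu_i)^2+2\mu_i^2$. Thus
\begin{equation}\label{eq:lambda}
\Lambda/3\le\varphi''\le3q\Lambda,\qquad
\Lambda(\tau)=\sum_i\rho_i^q(\xi_i^2+\mu_i^2).
\end{equation}

Suppose the starting state is balanced. From
$\rho_i^{q-2}r_ir_i^\top\preceq S$ we get $\rho_i^q\le3/2$, so $\rho_i\le1.1$.
We have
\[
\Lambda(0)=\tr(E^2S)+\sum_i\rho_i^2\cdot\rho_i^{q-2}\ip{r_i}h^2 .
\]
The trace lies between $\frac12\|E\|_F^2$ and $\frac32\|E\|_F^2$. The sum is at
most $1.21\,h^\top Sh\le2\|h\|_2^2$. Constraints with $\rho_i\le1/2$ contribute
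at most $K2^{-q}\|h\|_2^2\le\frac14\|h\|_2^2$ to $h^\top Sh$. The others
therefore contribute at least $\frac14\|h\|_2^2$, and the sum is at least
$\frac1{16}\|h\|_2^2$. Hence $1/16\le\Lambda(0)\le2$.

For $0\le\tau\le R$ we have $e^{-2\tau}\le1+\tau\ip{r_i}h\le e^{2\tau}$, so the
path stays inside $P$. Since $E$ commutes with $e^{\tau E}$, each of
$\rho_i(\tau)$, $\|Er_i(\tau)\|_2$ and $|\mu_i(\tau)|$ is within a factor
$e^{3\tau}$ of its initial value. Each term of $\Lambda$ then changes by a factor
at most $e^{3(q+2)R}<2$. With \eqref{eq:lambda} this gives
$1/96\le\varphi''\le12q$.

Finally,
$S(\tau)=e^{\tau E}\big(\sum_ic_i\,\rho_i(0)^{q-2}r_ir_i^\top\big)e^{\tau E}$
with $e^{-3q\tau}\le c_i\le e^{3q\tau}$. If $S(0)=I$, the eigenvalues of
$S(\tau)$ are within a factor $e^{(3q+2)R}<3/2$ of one. \qed

\section{Proof for Lemma \ref{lem:excess}}

The slacks are bounded on $P$ and the $g_i$ span $\mathbb R^k$, so
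$\max_i\rho_i$ is at least a fixed positive multiple of $\|B\|_2$. Also
$\log|\det B|\le k\log\|B\|_2$. It follows that $B$ is bounded on every sublevel
set of $\Phi_f$. On such a set $|\det B|$ is then bounded away from zero and the
$\rho_i$ are bounded, so the slacks are bounded away from zero. Thus sublevel
sets are compact and a minimizer exists.

At a minimizer $G=0$. Hence $S=I$, all $\rho_i\le1$, and
$\sum_i\rho_i^q=\tr S=k$. For a unit vector $h$,
\[
\ip{B_*^\top f}h=\sum_i\rho_i^q\ip{r_i}h
\le\sqrt k\,\Big(\sum_i\rho_i^q\ip{r_i}h^2\Big)^{1/2}\le\sqrt k .
\]
Moreover $s_i(z_*+B_*h)=s_i(z_*)(1+\ip{r_i}h)\ge0$, so $z_*+B_*h\in P$ and
$\|B_*\|_2\le D$.

Replacing $B$ by $BO$ with $O$ orthogonal changes neither $\Phi_f$ nor the
spectrum of $S$. By the polar decomposition of $B^{-1}B'$, every state $(z',B')$
lies, up to such a replacement, on a path starting at any given state $(z,B)$.

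(a) Since $\|S-I\|_F\le\|G\|$, the state is balanced. Along any unit direction,
Lemma~\ref{lem:curv} gives
\[
\varphi(\tau)-\varphi(0)\ge-\tau\|G\|+\tau^2/200\ge-50\|G\|^2
\qquad(0\le\tau\le R),
\]
and $\varphi'(R)\ge-\|G\|+R/100\ge0$. By convexity the lower bound holds for
larger $\tau$ as well.

(b) Along any unit direction from the minimizer,
$\varphi(R)-\varphi(0)\ge R^2/200=\Delta_0$, and $\varphi$ is strictly increasing
beyond $R$. Our state is therefore reached at some $\tau\le R$. So it is balanced
and $\|B_*^{-1}(z-z_*)\|_2\le R$. If $\|G\|\le R/100$, then $\Delta\le50\|G\|^2$
by (a). Otherwise $50\|G\|^2>\Delta_0\ge\Delta$. Finally, moving a distance $R$
against $G$ lowers $\Phi_f$ by at least $R\|G\|-6qR^2$. This is at most
$\Delta_0$, so $\|G\|\le R/200+6qR\le0.07$. \qed

\section{Proof for Lemma \ref{lem:follow}}

(a) Let $Z=(h,E)=-\widehat G/(14q)$. By Lemma~\ref{lem:excess}(b),
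$\|\widehat G\|\le0.08$, so $\|Z\|\le0.006/q$. The new state is the point
$\tau=1$ on the path of $Z'=(h,\log(I+E))$. Since $|\log(1+x)-x|\le x^2$ for
$|x|\le1/2$, we have $\|Z'-Z\|\le\|Z\|^2$ and $\|Z'\|\le1.01\|Z\|\le R$. By
Lemma~\ref{lem:curv}, the change in $\Phi_f$ is at most
\[
\ip G{Z'}+6q\|Z'\|^2\ \le\ \ip GZ+7q\|Z\|^2
=\frac{\|\widehat G-G\|^2-\|G\|^2}{28q}
\ \le\ \frac{\Delta_0/16-\Delta}{1400q}.
\]
The last step uses $\|G\|^2\ge\Delta/50$ and $50(R/400)^2=\Delta_0/16$. The new
excess $\Delta^+$ thus satisfies
\[
\Delta^+-\Delta_0/16\le\Big(1-\frac1{1400q}\Big)(\Delta-\Delta_0/16).
\]
So the excess stays at most $\Delta_0$. After $4200q$ updates it is at most
$(1/16+e^{-3})\Delta_0\le\Delta_0/8$.

(b) Let $(z_*,B_*)$ minimize $\Phi_f$. In both cases Lemma~\ref{lem:excess} gives
$\|B_*^\top(f'-f)\|_2\le R/1000$. This is the norm of the gradient of $\Phi_{f'}$
at $(z_*,B_*)$. By Lemma~\ref{lem:excess}(a), that state has excess at most
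$\Delta_0/100$ for $f'$. By Lemma~\ref{lem:excess}(b),
\[
\Phi_{f'}(z,B)-\Phi_{f'}(z_*,B_*)\le\frac{\Delta_0}8+\ip{f'-f}{z-z_*}
\le\frac{\Delta_0}8+\frac{R^2}{1000}=\frac{\Delta_0}8+\frac{\Delta_0}5 .
\]
The two bounds sum to less than $\Delta_0$. \qed

\section{Proof for Lemma \ref{lem:sample}}

We use two standard facts.
\begin{itemize}
\item A suitably scaled random sign matrix $\Pi$ with $O(q^2\log(1/\beta'))$ rows
preserves the length of a fixed vector within a factor $1\pm1/q$, except with
probability $\beta'$ \cite{jl}.
\item The mean of $J$ independent copies of a random vector of Euclidean norm at
most $C$ is within $O\big(C\sqrt{\log(2/\beta')/J}\big)$ of its expectation,
except with probability $\beta'$ \cite{pinelis}.
\end{itemize}
Apply the first with $\beta'=\beta/(2K)$ and set
$\widetilde\rho_i=\|\Pi B^\top g_i\|_2/s_i(z)$. This requires the inner products
of each $g_i$ with $z$ and with the $\Ot(1)$ columns of $B\Pi^\top$. Assume that
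all these estimates are accurate.

The state is balanced, so $\rho_i\le1.1$ and $\sum_i\rho_i^q\le3k/2$. The term of
constraint $i$ in $G$ has norm $\rho_i^q(1+\rho_i^2)^{1/2}\le2\rho_i^q$. A
constraint with $\widetilde\rho_i<1/4$ has $\rho_i\le1/2$. By the choice of $q$,
the constraints with $\rho_i\le1/2$ together contribute at most
\begin{equation}\label{eq:small}
2K2^{-q}\le R/800 .
\end{equation}
In particular some constraint has $\widetilde\rho_i\ge1/4$. For these
constraints $\widetilde\rho_i^{\,q}$ is within a factor $4$ of $\rho_i^q$. A
sampled term divided by $\pi_i$ therefore has norm
$O(\sum_j\rho_j^q)=O(k)$, and it is an unbiased estimate of the sum of their
terms. By the second fact, $J=O(k^2q^2\log(2/\beta))$ samples give error at most
$R/800$, except with probability $\beta/2$. With \eqref{eq:small}, the total
error is at most $R/400$.

Forming the probabilities and sampling costs $\Ot(K+J)$. Computing the sampled
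vectors $r_i$ and the matrix $\widehat S$ takes $O(J/k)$ products of $k\times k$
matrices, at total cost $\Ot(k^{\omega+1})$. \qed

\section{Proof for Lemma \ref{lem:batch}}

A query that excludes a point omits that data constraint. None of the preceding
lemmas is affected.

\paragraph{Cost.}
The list has $O(\eta^{-1}\log(kq/\delta))$ objectives, so there are
$\Ot(\sqrt d\log(2/\delta))$ iterations. The schedule is the same for all
queries. In one iteration each query needs the inner products of the $N$ data
constraints with $\Ot(1)$ vectors. Over the batch these form $\Ot(1)$ products of
an $N\times k$ by a $k\times M$ matrix. By Lemma~\ref{lem:sample}, all other work
costs $\Ot(M(N+d^{\omega+1}))$, and $NM\le\MM(N,d,M)$. We divide the failure
probability among all sampled gradients and assume that all of them succeed.

\paragraph{The excess stays small.}
At the initial state, with $f=-e_k$, the box and top constraints alone give $S=I$
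and $\sum_i\rho_i^qr_i=-e_k=B^\top f$. Each data constraint has
$\rho_i\le3/999$. By \eqref{eq:small}, $\|G\|\le R/800$, and
Lemma~\ref{lem:excess}(a) gives $\Delta\le\Delta_0/8$. Consecutive objectives
satisfy the hypothesis of Lemma~\ref{lem:follow}(b). At the junction of the two
lists this holds because $\|b\|_2\le3$. By induction, $\Delta\le\Delta_0$ at
every state.

\paragraph{The certificate.}
At the last state $\|\widehat G\|\le0.08$, so $h=\widehat S^{-1}\widehat\gamma$
has norm at most $0.1$. Every sampled constraint has $\rho_i\ge1/5$, and hence
$|\ip{r_i}h|\le\rho_i^2/2$. Thus $y\ge0$. By the definition of $\widehat\gamma$,
\[
tB^\top\sum_iy_ig_i=\sum_i\nu_i\rho_i^qr_i+\widehat Sh=tB^\top b,
\qquad
\sum_iy_is_i(z)\le\frac{3\tr\widehat S}{2t}\le\frac{2k}t\le\delta .
\]
In particular $\sum_iy_ig_i=b$. Let $Y$ be the total weight of the box
constraints and $y_0$ the weight of the top constraint. The coordinates of this
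identity give
\[
\sum_{\rm data}y_i=1+y_0,\qquad
\Big\|x-\sum_{\rm data}y_ia_i\Big\|_1\le Y .
\]
Also $\sum_iy_is_i(z)=\ip bz+Y+1000y_0$. Dividing the data weights by $1+y_0$
moves $\sum_{\rm data}y_ia_i$ by at most $2y_0$. The returned weights $\lambda$
therefore satisfy
\[
\Big\|x-\sum_i\lambda_ia_i\Big\|_1\le Y+2y_0\le\ip vx-\theta+\delta .
\]
Since $z\in P$, we have $v\in[-1,1]^d$ and $\theta\ge\max_i\ip v{a_i}$. This is
\eqref{eq:proj}. \qed

\section{Proof for Lemma \ref{lem:lift}}

Write $a_j=(p_j,\epsilon\|p_j\|_2^2)$ and
$e=(p_i,2\epsilon)-\sum_j\lambda_ja_j$. Define
$F(p)=\ip v{(p,\epsilon\|p\|_2^2)}$ and $F_{\max}=\max_jF(p_j)$. Inequality
\eqref{eq:proj} can be rewritten as
\begin{equation}\label{eq:gap}
\big(\|e\|_1-\ip ve\big)+\sum_j\lambda_j\big(F_{\max}-F(p_j)\big)\le\delta ,
\end{equation}
in which every term is nonnegative. Since $\|p_j\|_2\le1$, we have
$e_{n+1}\ge\epsilon$. Hence $(1-v_{n+1})\epsilon\le\delta$ and $v_{n+1}\ge1/2$.

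Write a data point as a convex combination $p=\sum_l\alpha_lu_l$. The vertices
are data points, so
\[
F_{\max}-F(p)\ \ge\ \sum_l\alpha_lF(u_l)-F(p)
=v_{n+1}\,\epsilon\sum_l\alpha_l\|u_l-p\|_2^2
\ \ge\ \frac{\epsilon}{2n}\min_l\|u_l-p\|_1^2 .
\]
For $p_j\in Q$, \eqref{eq:gap} gives $F_{\max}-F(p_j)\le\delta m/\epsilon$.
Therefore $\min_l\|u_l-p_j\|_1^2\le2mn\delta/\epsilon^2=\zeta^2$.

The query is within $2\epsilon$ of $a_i$, so $\|e\|_1\le2\epsilon+\delta$.
Removing the last coordinate leaves
$\|p_i-\sum_j\lambda_jp_j\|_1\le\epsilon+\delta\le2\epsilon$. The weights below
$\epsilon/m$ sum to at most $\epsilon$. Deleting them and renormalizing moves the
combination by at most $2\epsilon$. Hence
$\dist(p_i,\conv Q)\le4\epsilon=\kappa/4$. \qed

\end{document}
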